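# Strong convergence by restarted shrinking projections for maximal monotone operators, non-closed relatively quasi-nonexpansive mappings, variational inequalities and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We seek a common solution of a maximal monotone inclusion, an equilibrium problem, a variational inequality and the fixed point problem for a relatively quasi-nonexpansive mapping $T$, without assuming that $T$ is closed. The space is reflexive and strictly convex, with the Kadec–Klee property and a Fréchet differentiable norm. We assume that a common solution exists and that the resolvent parameters stay away from zero. A shrinking projection scheme with one auxiliary projection converges strongly to the generalized projection of the initial point onto the solution set if $T$ is closed, or if the fixed point set $F(T)$ has an interior point or is a closed hyperplane. For other mappings the scheme is restarted after passing to the limit. If $F(T)$ has nonempty interior in a closed affine hull of finite codimension $m\ge1$, then $m+1$ rounds suffice, and $m$ suffice when $F(T)$ is affine. In all remaining cases a countable, possibly transfinite, number of rounds suffices. For each prescribed fixed point set, up to translation, these counts are optimal among deterministic methods that use values of $T$. Applications to Hilbert spaces and to convex minimization are given.

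**Keywords** Shrinking projection method · Relatively quasi-nonexpansive mapping · Non-closed mapping · Maximal monotone operator · Equilibrium problem · Variational inequality

**Mathematics Subject Classification** 47H05 · 47H09 · 47H10 · 47J25

## 1 Introduction

Many problems of convex optimization ask for a zero of a maximal monotone operator or a fixed point of a mapping of nonexpansive type. The proximal point algorithm [18] gives weak convergence in Hilbert spaces. Hybrid projection methods obtain strong convergence by projecting a fixed initial point onto outer approximations of the solution set. To identify the limit as a fixed point, they rely on some closedness property of the mapping. This paper determines what can be done when no such property is available.

Let $E$ be a real smooth, strictly convex and reflexive Banach space with dual $E^*$ and normalized duality mapping $J$. Let $C\subset E$ be nonempty, closed and convex. For a bifunction $\theta:C\times C\to\mathbb R$ and a mapping $A:C\to E^*$, the solution sets of the *equilibrium problem* and the *variational inequality* are
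$$EP(\theta)=\{x\in C:\theta(x,y)\ge0,\ \forall y\in C\},\qquad VI(A,C)=\{x\in C:\langle y-x,Ax\rangle\ge0,\ \forall y\in C\}.$$
A maximal monotone operator $B:E\rightrightarrows E^*$ has the zero set $B^{-1}0$ and the *resolvents* $J_r=(J+rB)^{-1}J$, $r>0$. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The *generalized projection* $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$.

**Definition 1.1** A mapping $T:C\to C$ with fixed point set $F(T)$ is

1. *relatively quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\phi(z,Tx)\le\phi(z,x)$ for all $x\in C$, $z\in F(T)$;
2. *closed* if its graph is norm closed;
3. *fixed-point closed* if $x_n\to x$ and $Tx_n\to x$ imply $Tx=x$.

Closed mappings and the relatively nonexpansive mappings of [13] are fixed-point closed.

In 2005, Matsushita and Takahashi [13] proved strong convergence of a hybrid method for relatively nonexpansive mappings. In 2008, Takahashi, Takeuchi and Kubota [20] introduced the shrinking projection method. In 2009, Qin, Cho and Kang [16] applied it to closed relatively quasi-nonexpansive mappings and equilibrium problems. In the same year, Kimura and Takahashi [10] treated relatively nonexpansive mappings under the following assumption, which is weaker than uniform convexity together with uniform smoothness:

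**(E)** $E$ is reflexive and strictly convex, its norm is Fréchet differentiable, and it has the Kadec–Klee property, that is, $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

In 2013, Saewan, Kumam and Cho [19, Theorem 3.1] gave a shrinking projection scheme for
$$\Theta=F(T)\cap B^{-1}0\cap EP(\theta)\cap VI(A,C)$$
in uniformly convex and uniformly smooth spaces. Their statement requires only that $T$ be relatively quasi-nonexpansive, but Step 6(a) of their proof uses that $T$ is closed. Their scheme does need such an assumption.

**Example 1.2** Let $E=C=\mathbb R$ and let $A$, $B$, $\theta$ be zero. Put $Tx=(1+x)/2$ for $x>1$ and $Tx=\min\{x,0\}$ for $x\le1$. Then $T$ is relatively quasi-nonexpansive and $\Theta=F(T)=(-\infty,0]$. With $x_1=2$ and weights $\alpha_n=1/2$, the scheme of [19] gives $x_{n+1}=(7x_n+1)/8$. Hence $x_n\to1\notin\Theta$.

Related results keep a hypothesis of this kind. Bauschke, Chen and Wang [3] use fixed-point closedness, and the recent theorem of Uba [22] on countable families of the four problems also assumes closedness. Without it, Bauschke, Wang, Wang and Xu [4], following Polyak and Crombez, find some fixed point of a cutter in a Hilbert space when the constraint set meets the interior of $F(T)$. In $\mathbb R^N$, separation oracle methods such as [7] optimize over a convex set that contains a ball.

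In this paper we treat the problem of [19] under (E) for every relatively quasi-nonexpansive $T$. Our scheme converges to the generalized projection of the initial point onto $\Theta$ if $T$ is fixed-point closed, or if $F(T)$ has an interior point or is a closed hyperplane (Corollary 3.2). The other three solution sets need not meet the interior of $F(T)$. For general $T$, restarting the scheme gives the same point after a number of rounds governed by the shape of $F(T)$ (Theorem 3.3). No deterministic method can guarantee a smaller number (Theorem 3.5). In particular, sets with an interior point and closed hyperplanes are exactly the shapes for which a deterministic iteration can dispense with closedness (Corollary 3.6).

Several ideas come from earlier work. The use of nested projections follows [9, 10]. An auxiliary search for a separating hyperplane appears in Konnov's combined relaxation methods [12], and related searches drive the perceptron-type methods discussed in [7]; here the search is a second shrinking projection sequence. Restarting in a smaller affine subspace is familiar from the ellipsoid method for rational polyhedra [8]. The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [15].

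## 2 Preliminaries

From now on $E$ satisfies (E).

**Remark 2.1** We use the following standard facts (see [6, 14]).

1. $J:E\to E^*$ is a bijection, and $J$ and $J^{-1}$ are norm continuous.
2. If $\|f_n\|\to\|p\|$ and $\langle p,f_n\rangle\to\|p\|^2$, then $f_n\to Jp$ (Šmulyan's criterion).
3. $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$.

Expanding the definition of $\phi$ gives
$$\phi(z,v)\le\phi(z,y)\iff 2\langle y-z,Jy-Jv\rangle\ge\phi(y,v).\tag{2.1}$$
In particular, the points $z$ satisfying this inequality form a closed convex set.

**Lemma 2.2** [1] *If $D\subset E$ is nonempty, closed and convex, then $\phi(z,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(z,x)$ for all $z\in D$ and $x\in E$.*

**Lemma 2.3** (see [9, 10]) *Let $D_1\supset D_2\supset\cdots$ be closed convex sets with intersection $D\neq\emptyset$. Then $\Pi_{D_n}x\to\Pi_Dx$ for every $x\in E$.*

*Proof* Put $a_n=\Pi_{D_n}x$ and $a=\Pi_Dx$. Since $\phi(a_n,x)\le\phi(a,x)$, the sequence $\{a_n\}$ is bounded. Each weak cluster point $b$ lies in $D$ and satisfies $\phi(b,x)\le\phi(a,x)$, so $b=a$. Thus $a_n\rightharpoonup a$ and, by weak lower semicontinuity, $\phi(a_n,x)\to\phi(a,x)$. Hence $\|a_n\|\to\|a\|$, and the Kadec–Klee property gives $a_n\to a$. □

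**Lemma 2.4** *If $a_n\to p$ and $\phi(a_n,b_n)\to0$, then $b_n\to p$.*

*Proof* We have $\|b_n\|\to\|p\|$, and therefore $\langle a_n,Jb_n\rangle\to\|p\|^2$. Hence $\langle p,Jb_n\rangle\to\|p\|^2$. By Remark 2.1, $Jb_n\to Jp$ and $b_n\to p$. □

**Lemma 2.5** *If $T:C\to C$ is relatively quasi-nonexpansive, then $F(T)$ is closed and convex.*

*Proof* We have $F(T)=\{z\in C:\phi(z,Ty)\le\phi(z,y),\ \forall y\in C\}$; for the inclusion $\supset$, take $y=z$. Now use (2.1). □

**Lemma 2.6** [11, 17] *Let $B:E\rightrightarrows E^*$ be maximal monotone and $r>0$. Then the graph of $B$ is norm closed, $B^{-1}0$ is closed and convex, and $J_r$ is single-valued on all of $E$. Moreover, $(Jx-JJ_rx)/r\in BJ_rx$ and*
$$\phi(z,J_rx)+\phi(J_rx,x)\le\phi(z,x),\qquad\forall x\in E,\ z\in B^{-1}0 .$$

The bifunction $\theta$ is subject to the usual conditions, for all $x,y,z\in C$:

- (A1) $\theta(x,x)=0$;
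- (A2) $\theta(x,y)+\theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\theta(tz+(1-t)x,y)\le\theta(x,y)$;
- (A4) $\theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.7** [2, 5, 21] *Let $\theta$ satisfy (A1)–(A4). For $r>0$ and $x\in E$ there is exactly one $z=K_rx\in C$ with*
$$\theta(z,y)+\tfrac1r\langle y-z,Jz-Jx\rangle\ge0,\qquad\forall y\in C.$$
*Put $B_\theta x=\{f\in E^*:\theta(x,y)\ge\langle y-x,f\rangle,\ \forall y\in C\}$ for $x\in C$, and $B_\theta x=\emptyset$ otherwise. Then $B_\theta$ is maximal monotone, its zero set is $EP(\theta)$, and its resolvent is $K_r$.*

If $A:C\to E^*$ is continuous and monotone, then $(x,y)\mapsto\langle y-x,Ax\rangle$ satisfies (A1)–(A4) and has the solution set $VI(A,C)$. We denote its resolvent by $F_r$.

The following index will count rounds. As usual, $\omega_1$ is the first uncountable ordinal.

**Definition 2.8** Let $S\subset E$ be nonempty, closed and convex. Suppose that its affine hull $\operatorname{aff}S$ is closed and of finite codimension $m$, and that $S$ has nonempty interior in $\operatorname{aff}S$. Then we put
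$$\nu(S)=\begin{cases}m,&S=\operatorname{aff}S,\\ m+1,&S\ne\operatorname{aff}S.\end{cases}$$
For every other $S$ we put $\nu(S)=\omega_1$.

Thus $\nu(S)\le1$ exactly when $S$ has an interior point or is a closed hyperplane. If $\dim E=N<\infty$, then $\nu(S)\le N$, with equality for singletons.

**Lemma 2.9** *If $\nu(S)$ is finite and $Q\supset S$ is convex, then $\operatorname{aff}Q$ is closed and $Q$ has nonempty interior in it.*

*Proof* We may assume that $0$ is a relative interior point of $S$. Choose $a_1,\dots,a_j\in Q$ with $\operatorname{span}Q=\operatorname{span}S\oplus\mathbb Ra_1\oplus\dots\oplus\mathbb Ra_j$. This subspace is closed. The points $(s+\sum_it_ia_i)/(j+1)$, with $s$ in the relative interior of $S$ and $0<t_i<1$, form an open subset of it and belong to $Q$. □

**Lemma 2.10** *Let $H\subset E$ be closed and convex, with $0\in H$ and $\nu(H)=\omega_1$. Then there are $e_n\in E$ and $f_n\in E^*$ such that $\|e_n\|\le4$, $\langle e_i,f_n\rangle=\delta_{in}$, $f_n\rightharpoonup0$, and*
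$$\langle x,f_n\rangle\le1/n\quad\text{for all }x\in H\text{ with }\|x\|\le n.\tag{2.2}$$

*Proof* We first show that, for each $n$ and each finite-dimensional subspace $W\subset E$, some functional of norm one vanishes on $W$ and satisfies (2.2).

Suppose not, and put $H_n=\{x\in H:\|x\|\le n\}$. The convex set $H_n+W$ is closed because $H_n$ is weakly compact. By the separation theorem it contains every $x$ with $\|x\|\le1/n$. Hence $X=\operatorname{span}H=\bigcup_{\lambda>0}\lambda(H-H)$ has finite codimension.

Every $x\in X$ with $\|x\|\le1/n$ has the form $s+w$ with $s\in H$, $w\in W\cap X$ and $\|w\|\le n+1$. Since $W\cap X$ is finite-dimensional, all these $w$ lie in the convex hull of finitely many points $a_i-b_i$, $1\le i\le j$, with $a_i,b_i\in\lambda H$ for some $\lambda>0$. Put $b=\sum_ib_i$. Then
$$a_i-b_i=a_i+\sum_{l\ne i}b_l-b\in j\lambda H-b,$$
so $x\in(1+j\lambda)H-b$. Thus $H$ contains a ball of $X$. As $H$ is closed and contained in $X$, the subspace $X$ is closed. So $\nu(H)$ is finite, a contradiction.

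We now follow Mazur's construction of basic sequences (see [14]). Let $W_0=\{0\}$. Given $W_{n-1}$, choose $f_n$ of norm one which vanishes on $W_{n-1}$ and satisfies (2.2). Then choose a finite-dimensional $W_n\supset W_{n-1}$ with $\|f\|\le2\|f|_{W_n}\|$ for all $f\in\operatorname{span}\{f_1,\dots,f_n\}$. For $j\ge n$ and real $t_i$ we get
$$\Big\|\sum_{i\le n}t_if_i\Big\|\le2\Big\|\sum_{i\le j}t_if_i\Big\|,\qquad\text{and hence}\qquad|t_n|\le4\Big\|\sum_{i\le j}t_if_i\Big\|.$$
The Hahn–Banach theorem and reflexivity provide the vectors $e_n$.

Finally, let $W_\infty=\bigcup_nW_n$. The inequality $\|f\|\le2\|f|_{W_\infty}\|$ holds on the closed span of the $f_n$. Any weak cluster point of $\{f_n\}$ lies in this closed span and vanishes on $W_\infty$, so it is zero. Hence $f_n\rightharpoonup0$. □

## 3 Main results

We first prove a convergence theorem for one run of the scheme. We then restart the scheme and show that the resulting number of runs is optimal.

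Fix a sequence $\{k_n\}$ of positive integers in which every positive integer occurs infinitely often, for instance $1,1,2,1,2,3,\dots$. The set $\Omega$ below is needed only for restarts; in the first run $\Omega=C$.

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a Banach space $E$ satisfying (E). Let $B:E\rightrightarrows E^*$ be maximal monotone with domain in $C$, let $\theta$ satisfy (A1)–(A4), let $A:C\to E^*$ be continuous and monotone, and let $T:C\to C$ be relatively quasi-nonexpansive. Put $Z=B^{-1}0\cap EP(\theta)\cap VI(A,C)$. Assume that $\Theta=F(T)\cap Z\ne\emptyset$ and that $\{r_n\}\subset[d,\infty)$ for some $d>0$.*

*Let $\Omega$ be closed and convex with $F(T)\subset\Omega\subset C$, let $M$ be its closed affine hull, and put*
$$|g|=\sup\{\langle h,g\rangle:h\in M-M,\ \|h\|\le1\},\qquad g\in E^*.$$
*Given $x_0\in E$, set $C_1=\Omega$ and, for $n\ge1$,*
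$$\begin{cases}x_n=\Pi_{C_n}x_0,\\ z_n=F_{r_n}x_n,\quad v_n=J_{r_n}z_n,\quad u_n=K_{r_n}v_n,\\ D_n=\{w\in\Omega:\langle x_j-w,g_j\rangle\ge|g_j|/k_n\ \text{ for all } j<n\text{ with }k_j=k_n\},\\ w_n=\Pi_{D_n}x_0\quad(w_n=x_n\text{ if }D_n=\emptyset),\\ y_n=x_n+(w_n-x_n)/k_n,\quad g_n=Jy_n-JTy_n,\\ C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n),\ \phi(z,Ty_n)\le\phi(z,y_n)\}.\end{cases}\tag{3.1}$$
*Then $\{x_n\}$ converges strongly to $p=\Pi_{Z\cap\Omega'}x_0$, where*
$$\Omega'=\{z\in\Omega:\phi(z,Ty_n)\le\phi(z,y_n),\ \forall n\ge1\}\supset F(T).$$
*Moreover, $p=\Pi_\Theta x_0$ in each of the following cases:*

*(a) $T$ is fixed-point closed;*

*(b) $\Omega'$ has nonempty interior in $M$;*

*(c) $F(T)$ is a closed hyperplane of $M$.*

*Proof* The proof has four steps.

**Step 1.** *The sequence $\{x_n\}$ is well defined and converges strongly.*

By (2.1), each $C_n$ is closed and convex, and so is each $D_n$. The point $y_n$ is a convex combination of points of $\Omega$, so $Ty_n$ is defined. For $z\in Z$, Lemmas 2.6 and 2.7 give
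$$\phi(z_n,x_n)+\phi(v_n,z_n)+\phi(u_n,v_n)\le\phi(z,x_n)-\phi(z,u_n).\tag{3.2}$$
By induction $\Theta\subset C_n$ for all $n$, so the scheme is well defined. With $C_\infty=\bigcap_nC_n$, (3.2) also gives
$$\Theta\subset Z\cap\Omega'\subset C_\infty\subset\Omega'.\tag{3.3}$$
By Lemma 2.3, $x_n\to p:=\Pi_{C_\infty}x_0$.

**Step 2.** *We have $p\in Z$.*

Since $p\in C_{n+1}$, we have $\phi(p,u_n)\le\phi(p,x_n)\to0$. Hence $u_n\to p$ by Lemma 2.4, and the right side of (3.2) tends to zero. Two more applications of Lemma 2.4 give $v_n\to p$ and then $z_n\to p$. Since $J$ is continuous and $r_n\ge d$,
$$\frac{Jx_n-Jz_n}{r_n}\to0,\qquad\frac{Jz_n-Jv_n}{r_n}\to0,\qquad\frac{Jv_n-Ju_n}{r_n}\to0.$$
These quotients are values, at $z_n$, $v_n$ and $u_n$, of the maximal monotone operators with resolvents $F_r$, $J_r$ and $K_r$. Their graphs are closed, so $p\in Z$.

By (3.3), $p=\Pi_{Z\cap\Omega'}x_0$, and $p=\Pi_\Theta x_0$ as soon as $p\in F(T)$. For the rest of the proof suppose that $p\notin F(T)$.

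**Step 3.** *There are no $q\in\Omega$ and $c,\delta>0$ such that*
$$\langle y_n-q,g_n\rangle\ge c|g_n|\quad\text{whenever }\|y_n-p\|<\delta.\tag{3.4}$$

Suppose that they exist. By Lemma 2.5 we may assume that $\delta<\operatorname{dist}(p,F(T))$. If $\|y_n-p\|<\delta$ and $z\in F(T)$, then (2.1) gives $2\langle y_n-z,g_n\rangle\ge\phi(y_n,Ty_n)>0$. Since $y_n-z\in M-M$, it follows that $|g_n|>0$ for these $n$.

The number
$$R=\sup\{\|w-x_n\|:n\ge1,\ w\in E,\ \phi(w,x_0)\le\phi(q,x_0)\}$$
is finite. The infinite sets $N_k=\{n:k_n=k\}$ are pairwise disjoint, so $\min N_k\to\infty$. We can therefore fix $k$ such that
$$\frac{R+1}{k}\le c,\qquad\frac Rk\le\frac\delta2,\qquad\|x_n-p\|<\frac\delta2\quad\forall n\in N_k.$$

We claim that $q\in D_n$ and $\|y_n-p\|<\delta$ for every $n\in N_k$. For the first element of $N_k$ we have $D_n=\Omega\ni q$. Suppose that $n\in N_k$ and $q\in D_n$. Then $\phi(w_n,x_0)\le\phi(q,x_0)$, so $\|y_n-x_n\|\le R/k$ and $\|y_n-p\|<\delta$. By (3.4),
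$$\langle x_n-q,g_n\rangle\ge(c-R/k)|g_n|\ge|g_n|/k.$$
Hence $q\in D_{n'}$ for the next element $n'$ of $N_k$, and the claim follows by induction.

The sets $D_n$, $n\in N_k$, thus decrease and all contain $q$. By Lemma 2.3, $w_n$ converges along $N_k$ to a point $w$ of their intersection. In particular,
$$\langle x_n-w,g_n\rangle\ge|g_n|/k,\qquad\forall n\in N_k.$$
Since $p\in\Omega'$, (2.1) gives, for $n\in N_k$,
$$\begin{aligned}0\le\langle y_n-p,g_n\rangle&=\langle x_n-p,g_n\rangle+\tfrac1k\langle w_n-w,g_n\rangle-\tfrac1k\langle x_n-w,g_n\rangle\\&\le\Big(\|x_n-p\|+\tfrac1k\|w_n-w\|-\tfrac1{k^2}\Big)|g_n|.\end{aligned}$$
The last expression is negative for large $n\in N_k$, which is a contradiction.

**Step 4.** *Each of (a), (b) and (c) implies (3.4).*

(a) Take $q\in F(T)$. There are $\varepsilon,\delta>0$ such that $\phi(y,Ty)\ge\varepsilon$ for all $y\in C$ with $\|y-p\|<\delta$. Otherwise there would be $a_n\to p$ in $C$ with $\phi(a_n,Ta_n)\to0$. Lemma 2.4 would then give $Ta_n\to p$, and hence $Tp=p$. Since $\phi(q,Ty)\le\phi(q,y)$, there is also $\Lambda>0$ with $\|Jy-JTy\|\le\Lambda$ for these $y$. By (2.1), they satisfy
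$$\langle y-q,Jy-JTy\rangle\ge\frac\varepsilon2\ge\frac{\varepsilon}{2\Lambda}|Jy-JTy|.\tag{3.5}$$

(b) Choose $q\in\Omega'$ and $c>0$ such that $q+h\in\Omega'$ for all $h\in M-M$ with $\|h\|\le c$. By (2.1), $\langle y_n-q-h,g_n\rangle\ge0$ for all $n$ and all such $h$. Taking the supremum over $h$ gives $\langle y_n-q,g_n\rangle\ge c|g_n|$.

(c) Write $F(T)=\{z\in M:\langle z-q,f\rangle=0\}$ with $q\in F(T)$ and $|f|=1$. By (2.1), $g_n$ is bounded above on $F(T)$. Hence $g_n=\lambda_nf$ on $M-M$, where $\lambda_n=\pm|g_n|$. As $\langle y_n-q,g_n\rangle\ge0$, this number equals $|g_n|$ times the absolute value of $\langle y_n-q,f\rangle$. Since $\langle p-q,f\rangle\ne0$, (3.4) holds for small $c$ and $\delta$.

In each case Step 3 is contradicted. Therefore $p\in F(T)$ and $p=\Pi_\Theta x_0$. □

Taking $\Omega=C$, we obtain the following result for a single sequence.

**Corollary 3.2** *Under the assumptions of Theorem 3.1, let $\Omega=C$. Suppose that $T$ is fixed-point closed, or that $F(T)$ has an interior point, or that $F(T)$ is a closed hyperplane of $E$. Then $x_n\to\Pi_\Theta x_0$ strongly.*

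*Proof* The first two cases follow from (a) and (b). In the third case either $M=F(T)$ or $M=E$, so (b) or (c) applies. □

We call one run of (3.1) a *round*. Round 1 uses $\Omega_1=C$. Let $p_\eta$ and $\Omega'_\eta$ denote the limit and the set produced by round $\eta$. For an ordinal $\xi>1$, round $\xi$ uses the same $x_0$ and the set
$$\Omega_\xi=\bigcap_{1\le\eta<\xi}\{z\in\Omega'_\eta:\phi(z,Tp_\eta)\le\phi(z,p_\eta)\}.\tag{3.6}$$
This set is closed and convex and contains $F(T)$, so Theorem 3.1 applies to every round.

**Theorem 3.3** *Let $E$, $C$, $B$, $\theta$, $A$ and $\{r_n\}$ be as in Theorem 3.1, and let $T:C\to C$ be any relatively quasi-nonexpansive mapping with $\Theta\ne\emptyset$.*

1. *There is a countable ordinal $\xi_0$ such that $p_\xi=\Pi_\Theta x_0$ for all $\xi\ge\xi_0$.*
2. *If $\nu(F(T))$ is finite, one can take $\xi_0=\max\{1,\nu(F(T))\}$. In particular, $N$ rounds suffice if $1\le\dim E=N<\infty$.*

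*Proof* (1) Let $\eta<\xi$. Then $\Theta\subset Z\cap\Omega'_\xi\subset Z\cap\Omega'_\eta$. If $p_\eta\in F(T)$, it follows that $p_\xi=p_\eta=\Pi_\Theta x_0$. If $p_\eta\notin F(T)$, then (3.6) excludes $p_\eta$ from $\Omega_\xi$. So $p_\xi\ne p_\eta$, and uniqueness of the generalized projection gives $\phi(p_\xi,x_0)>\phi(p_\eta,x_0)$.

If no $p_\xi$ with $\xi<\omega_1$ belonged to $F(T)$, the intervals $(\phi(p_\xi,x_0),\phi(p_{\xi+1},x_0))$ would be uncountably many, nonempty and pairwise disjoint. This is impossible.

(2) Let $m$ be the codimension of $\operatorname{aff}F(T)$, and put $M_l=\operatorname{aff}\Omega_l$ for finite $l$. By Lemma 2.9, $M_l$ is closed, and $\Omega'_l$ has nonempty interior in its own affine hull. Also $\operatorname{codim}M_l\le m$.

If $p_l\notin F(T)$, then Theorem 3.1(b) forces $\operatorname{aff}\Omega'_l\ne M_l$. Hence $\operatorname{codim}M_{l+1}\ge\operatorname{codim}M_l+1$. This cannot happen for all $l=1,\dots,m+1$, so $p_{m+1}=\Pi_\Theta x_0$.

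Finally, let $F(T)$ be affine and $m\ge1$. If no round before round $m$ has produced a fixed point, then $\operatorname{codim}M_m\ge m-1$. Thus $F(T)$ equals $M_m$ or is a closed hyperplane of $M_m$. Case (b) or (c) of Theorem 3.1 gives $p_m=\Pi_\Theta x_0$. □

To show that these counts are optimal, we allow a very wide class of competitors.

**Definition 3.4** Let $\gamma\ge1$ be a countable ordinal. A *deterministic method with $\gamma$ rounds* evaluates a mapping $T:E\to E$ at points indexed by the pairs $(\xi,n)$, where $0\le\xi<\gamma$ and $n\ge1$, in lexicographic order. Each point is an arbitrary function of the values of $T$ received earlier. The method then outputs a point of $E$, which is an arbitrary function of all the values received.

For $C=E$ and zero $A$, $B$, $\theta$, the first $N$ rounds of our scheme form such a method with $N$ rounds and output $p_N$. Here $Tp_l$ counts as the first evaluation of round $l+1$.

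**Theorem 3.5** *Let $E$ satisfy (E), let $S\subset E$ be nonempty, closed and convex, and let $1\le\gamma<\nu(S)$. For every deterministic method with $\gamma$ rounds there is a relatively quasi-nonexpansive $T:E\to E$ such that $F(T)$ is a translate of $S$ and the output of the method is not in $F(T)$.*

*Proof* We may assume that $0\in S$. The proof has three steps.

**Step 1.** *There is a set $Q$ such that $H=S+Q$ is closed and convex, $0\in H$, and*
$$\bigcap_{u\in Q}(S+u)=\emptyset.\tag{3.7}$$

If $S$ is a subspace, choose $e\notin S$ and put $Q=\mathbb Re$. Then $H$ is a closed subspace, and $S$ and $S+e$ are disjoint.

Otherwise put $Q=2S$, so that $H=3S$. Suppose that $x$ lies in the intersection in (3.7), that is, $x-2S\subset S$. Then $x\in S$, so the convex set $S_0=S-x/3$ contains $0$. It also satisfies $-2S_0\subset S_0$. Iterating this inclusion and using convexity, we see that $S_0$ contains all real multiples of its elements. So $S_0$ is a subspace, and $S$ is an affine set containing $0$, a contradiction.

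**Step 2.** *Choice of directions for each round.*

Fix $\rho_\xi>0$, $\xi<\gamma$, with $\sum_\xi\rho_\xi<\infty$. Given closed subspaces $Y_\xi$, let $U_\xi=\{v\in Y_\xi:\|v\|\le\rho_\xi\}$. Let $G_\xi$ be the closure of the set of sums $\sum_{\xi<\eta<\gamma}v_\eta$ with $v_\eta\in U_\eta$, an empty sum being $0$. The set $G_\xi$ is convex and weakly compact, so $H+G_\xi$ is closed and convex. We choose the subspaces so that
$$H+G_\xi\ \text{ contains no translate of a ball of }Y_\xi\text{ of positive radius.}\tag{3.8}$$

If $\nu(S)$ is finite, then $\operatorname{span}H$ has codimension $\nu(S)-1\ge\gamma$. Choose vectors $e_\xi$, $\xi<\gamma$, linearly independent modulo $\operatorname{span}H$, and put $Y_\xi=\mathbb Re_\xi$. No two points of $H+G_\xi$ differ by a nonzero multiple of $e_\xi$, so (3.8) holds.

If $\nu(S)=\omega_1$, then $\nu(H)=\omega_1$ as well. Take $e_n$ and $f_n$ from Lemma 2.10. Split the positive integers into infinite sets $I_\xi$, $\xi<\gamma$, and let $Y_\xi$ be the closed span of $\{e_n:n\in I_\xi\}$. If (3.8) failed, there would be $b\in E$ and $t>0$ such that
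$$b+te_n=s_n+h_n,\qquad s_n\in H,\quad h_n\in G_\xi,\qquad\forall n\in I_\xi.$$
The $s_n$ are bounded, and $f_n$ vanishes on $G_\xi$ for $n\in I_\xi$. So (2.2) gives $\langle b,f_n\rangle+t\le1/n$ for all large $n\in I_\xi$. This contradicts $f_n\rightharpoonup0$.

**Step 3.** *Construction of $T$.*

We answer the requests of the method recursively, and we fix a vector $v_\xi\in U_\xi$ at the end of round $\xi$. At the start of that round put $a_\xi=\sum_{\eta<\xi}v_\eta$ and $V_0=U_\xi$.

Let $y$ be the $n$th point requested in the round, and suppose that $V_{n-1}$ is a closed ball of $Y_\xi$ of positive radius. If $y$ has been requested before, in any round, repeat the earlier answer and put $V_n=V_{n-1}$. Otherwise (3.8) gives a relative interior point $v$ of $V_{n-1}$ with $y-a_\xi-v\notin H+G_\xi$. Since $H+G_\xi$ is closed, there is a closed ball $V_n\subset V_{n-1}$ of $Y_\xi$, centered at $v$ and of positive radius, such that
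$$y\notin L_y:=a_\xi+V_n+H+G_\xi.$$
The set $L_y$ is closed and convex. We give the answer $\Pi_{L_y}y$. At the end of the round we choose $v_\xi\in\bigcap_nV_n$, which is nonempty by weak compactness.

After all rounds, put $a=\sum_{\xi<\gamma}v_\xi$. Then $a+H\subset L_y$ for every requested point $y$. Let $x$ be the output. By (3.7) there is $u\in Q$ such that
$$x\notin S^*:=a+u+S\subset a+H.$$
Define $Ty=\Pi_{L_y}y$ at the requested points and $Ty=\Pi_{S^*}y$ elsewhere. A requested point is neither in $S^*$ nor fixed by $T$, so $F(T)=S^*$. Since $S^*\subset L_y$, Lemma 2.2 shows that $T$ is relatively quasi-nonexpansive. By transfinite induction, the method applied to $T$ makes exactly the requests above. Its output is therefore $x\notin F(T)$. □

Thus a finite value of $\nu(S)\ge1$ is the exact number of rounds needed in the worst case. If $\nu(S)=\omega_1$, each individual problem is solved after countably many rounds, but no countable ordinal serves for all of them.

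**Corollary 3.6** *Let $E$ satisfy (E), and let $S\subset E$ be nonempty, closed and convex. The following are equivalent.*

1. *Some deterministic iteration, using finitely many values of $T$ at each step, converges weakly to a fixed point of every relatively quasi-nonexpansive $T:E\to E$ whose fixed point set is a translate of $S$.*
2. *$S$ has an interior point or is a closed hyperplane.*

*In that case (3.1), with $\Omega=C=E$ and zero $A$, $B$, $\theta$, converges strongly to $\Pi_{F(T)}x_0$ for all these mappings.*

*Proof* An iteration as in (1) is a method with one round, whose output is the weak limit (or $0$ if there is none). By Theorem 3.5, $\nu(S)\le1$, which is (2). The remaining assertions follow from Corollary 3.2. □

**Remark 3.7** Our results compare with [19, Theorem 3.1] as follows.

1. *Mappings.* Corollary 3.2 gives the same conclusion for closed mappings, and also covers non-closed ones such as that of Example 1.2. Theorem 3.3 covers all relatively quasi-nonexpansive mappings.
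2. *Spaces and parameters.* Uniform convexity and uniform smoothness are replaced by the assumption (E) of [10], and no weights $\alpha_n$ occur. The cost is one more projection per step.
3. *Scope.* Outside the one-round cases, Theorem 3.3 uses exact limits of earlier rounds, so it is not a statement about a single sequence. Corollary 3.6 shows that deterministic iterations cannot avoid this in general. We claim no rate of convergence and no lower bound for randomized methods.

## 4 Applications

### 4.1 Application to Hilbert spaces

In a Hilbert space, $J$ is the identity, $\phi(x,y)=\|x-y\|^2$, and $\Pi_D$ is the metric projection $P_D$. Corollary 3.2 and Theorem 3.3 then apply to quasi-nonexpansive mappings. One round also suffices for arbitrary pointwise relaxations of a fixed-point closed mapping, whatever the shape of its fixed point set.

**Theorem 4.1** *Let $E$ be a real Hilbert space, and let $C$, $B$, $\theta$, $A$, $Z$ and $\{r_n\}$ be as in Theorem 3.1. Let $T_0:C\to C$ be quasi-nonexpansive and fixed-point closed, with $\Theta=F(T_0)\cap Z\ne\emptyset$. For any function $\lambda:C\to(0,1]$, put*
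$$Tx=x+\lambda(x)(T_0x-x).$$
*Then the sequence (3.1) with $\Omega=C$ converges strongly to $P_\Theta x_0$.*

*Proof* By convexity, $T$ maps $C$ into $C$ and is quasi-nonexpansive, and $F(T)=F(T_0)$. Let $p$ be the limit given by Theorem 3.1, and suppose that $p\notin F(T)$. Then (3.5) holds for $T_0$ near $p$. Since $g_n=\lambda(y_n)(y_n-T_0y_n)$, multiplying by $\lambda(y_n)$ gives (3.4). This contradicts Step 3 of that proof. □

The function $\lambda$ need not be continuous or locally bounded away from zero. The mapping of Example 1.2 has this form, with $T_0=P_{(-\infty,0]}$.

### 4.2 Application to a convex function with infinitely many constraints

Let $\{S_i\}_{i\in I}$ be any family of closed convex subsets of $E$ with nonempty intersection $S$. For each $y\notin S$, let $i(y)$ be any index with $y\notin S_{i(y)}$. Define
$$Ty=y\quad(y\in S),\qquad Ty=\Pi_{S_{i(y)}}y\quad(y\notin S).\tag{4.1}$$
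The rule may select a barely violated constraint and may ignore some constraints altogether, so $T$ need not be fixed-point closed.

**Theorem 4.2** *Let $E$ satisfy (E), and let $f:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Suppose that $S$ has an interior point, that $\Theta=S\cap\operatorname{argmin}_Ef\ne\emptyset$, and that $\inf_nr_n>0$. Generate $\{x_n\}$ by (3.1) with $\Omega=C=E$, with $T$ given by (4.1), and with the second line replaced by*
$$u_n=\operatorname*{argmin}_{w\in E}\Big\{f(w)+\frac1{2r_n}\phi(w,x_n)\Big\}.$$
*Then $x_n\to\Pi_\Theta x_0$ strongly, for every selection rule $i(\cdot)$.*

*Proof* By Lemma 2.2, $T$ is relatively quasi-nonexpansive, and $F(T)=S$. The subdifferential $B=\partial f$ is maximal monotone, with $B^{-1}0=\operatorname{argmin}_Ef$. The optimality condition for $u_n$ is $Jx_n\in Ju_n+r_n\partial f(u_n)$, that is, $u_n=J_{r_n}x_n$. With $A=0$ and $\theta=0$, both $F_r$ and $K_r$ are the identity. Corollary 3.2 now applies. □
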